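\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb E} \def\R{\mathbb R}
\def\hA{\widehat A} \def\hB{\widehat B} \def\hC{\widehat C} \def\hD{\widehat D}
\def\hQ{\widehat Q} \def\hS{\widehat S} \def\hR{\widehat R}
\def\cA{\mathcal A} \def\cB{\mathcal B} \def\cQ{\mathcal Q} \def\cJ{\mathcal J}
\def\cV{\mathcal V} \def\cN{\mathcal N} \def\cR{\mathcal R}
\def\fd{\mathfrak d} \def\la{\langle} \def\ra{\rangle}
\def\lam{\lambda} \def\eps{\varepsilon}
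\DeclareMathOperator{\tr}{tr} \DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Periodic Exponential Turnpikes beyond Mean-Square Stabilizability
in Mean-Field Stochastic Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper concerns mean-field stochastic linear-quadratic problems with bounded periodic
coefficients, the standard definiteness condition, and deterministic initial states.
It gives necessary and sufficient conditions for the periodic exponential turnpike property
to hold for all periodic, locally square-integrable nonhomogeneous terms, the error in the
control being integrated over one period.
Mean-square stabilizability is not among these conditions: the solution of the stochastic
Riccati equation may diverge, provided that a bounded transform of it converges exponentially.
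For constant matrix coefficients, the conditions are expressed through the stabilizable and
unobservable subspaces.
The turnpike estimate of Sun, Yuan, and Zhang is recovered as a special case, and is shown to
hold also on an open set of scalar systems that are not stabilizable.

\medskip\noindent{\bf Key words.}
Exponential turnpike property, mean-field, linear-quadratic, periodic coefficients,
Riccati equation, stabilizable subspace, detectability.

\medskip\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N20, 49N80, 93E20.

\section{Introduction}

Fix a complete probability space, a filtration $\{\mathscr F_t\}_{t\in\R}$ satisfying the usual
conditions, and a one-dimensional two-sided Brownian motion $W$ relative to it.
Negative times serve only to construct the turnpike. We study the state equation
\begin{equation}\label{state}\left\{\begin{aligned}
dX&=\{AX+\bar A\E[X]+Bu+\bar B\E[u]+b\}dt\\
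  &\quad+\{CX+\bar C\E[X]+Du+\bar D\E[u]+\sigma\}dW,\\
X(0)&=x\in\R^n,
\end{aligned}\right.\end{equation}
together with the cost
\begin{equation}\label{cost}\begin{aligned}
J_T(x;u)=\E\int_0^T\Big[&\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra+2\la q,X\ra+2\la r,u\ra\\
&+\la\bar Q\E[X],\E[X]\ra+2\la\bar S\E[X],\E[u]\ra+\la\bar R\E[u],\E[u]\ra\Big]dt.
\end{aligned}\end{equation}
The coefficients are deterministic functions of time with period $\tau>0$.
A control is an $\R^m$-valued progressively measurable process with $\E\int_0^T|u|^2dt<\infty$.

\medskip
{\bf Problem (MFLQ)$_T$.} Given $x\in\R^n$, minimize $J_T(x;u)$ over all controls $u$.
\medskip

We write $(\bar X_T,\bar u_T)$ for the optimal pair.
The finite-horizon theory is due to Yong \cite{Y} and Sun \cite{S}, and the infinite horizon
was treated by Huang--Li--Yong \cite{HLY}.
Turnpike theory describes the optimal pair when $T$ is large.
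For stochastic linear-quadratic (LQ) problems it was developed by Sun--Wang--Yong \cite{SWY}
and Sun--Yong \cite{SY1,SY2}. The work closest to ours is that of Sun--Yuan--Zhang \cite{SYZ}.
For bounded $b,\sigma,q,r$, under two stabilizability and two detectability assumptions
(condition (A3) in Section \ref{Sec:Ric}), they construct a pair $(X^*,u^*)$, periodic in law,
such that
\begin{equation}\label{old}
\E\big[|\bar X_T(t)-X^*(t)|^2+|\bar u_T(t)-u^*(t)|^2\big]\le K\big[e^{-\lam t}+e^{-\lam(T-t)}\big]
\end{equation}
on $[0,T]$, with $K,\lam>0$ independent of $T$ \cite[Theorem 6.1]{SYZ}.

Later work deals with ergodic limits \cite{BJ1}, regime switching \cite{MRW}, common noise
\cite{BJ2}, graphon interactions \cite{BCJ}, and indefinite costs under a joint coercivity
condition \cite{HLWX}. As far as we know, all these results require the stochastic system to be
stable or stabilizable. For deterministic LQ problems, the necessity of stabilizability and
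detectability is studied in \cite{GG,GL}. Pighin--Sakamoto \cite{PS} and Sun--Yuan \cite{SYu}
obtain partial turnpike properties when these conditions fail.

One might therefore expect stabilizability to be necessary for \eqref{old} to hold at every $x$.
It is not. Take
\[
dX=(X-2\E[X])dt+(\E[u]+1)dW,\qquad J_T(x;u)=\E\int_0^T(X^2+u^2)dt.
\]
Once a variance is present, it grows at least like $e^{2t}$ under every control.
Yet Lemma \ref{finite} below gives
\[
\bar u_T(t)=-\tanh(T-t),\qquad \E[\bar X_T(t)]=xe^{-t},\qquad
\operatorname{Var}\bar X_T(t)\le2e^{-4(T-t)},
\]
so \eqref{old} holds for every $x$, with $(X^*,u^*)=(0,-1)$.
The mean of the control suppresses the noise before it can excite the unstable mode.
The purpose of this paper is to find the exact condition that replaces (A3).
The standard definiteness condition (A2) is kept throughout. The results are as follows.

\medskip
$\bullet$ Theorem \ref{main} shows that three conditions (B1)--(B3) are necessary and sufficient
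for the exponential turnpike property to hold for all $x\in\R^n$ and all periodic, locally
square-integrable $b,\sigma,q,r$. The central condition concerns a bounded transform $H_T$ of the
Riccati solution $P_T$, and allows $P_T$ to diverge.

\medskip
$\bullet$ The state is estimated at each time, and the control on each interval of length $\tau$.
The pointwise estimate \eqref{old} follows if $b,\sigma,q,r$ are bounded and the feedback gain
converges exponentially. This covers (A3) and an open set of nonstabilizable systems
(Example \ref{ex1}). In general the integration over time cannot be removed (Example \ref{ex2}).

\medskip
$\bullet$ For constant matrix coefficients, Theorem \ref{const} restates the conditions without
any Riccati equation. Proposition \ref{block} verifies the central condition for periodic systems
with an unstable block. Corollary \ref{random} determines, under (B1)--(B3), the random initial
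states from which the turnpike is reached.

\medskip
The arguments of \cite{SYZ} use a stabilizing limit feedback, which need not exist here.
Instead, we write the fluctuation of the state as a superposition of responses to impulses, and
compare these responses through their costs.
Some ingredients are borrowed. The splitting into mean and fluctuation is that of \cite{Y}.
The energy estimate in Section \ref{Sec:mean} follows Porretta--Zuazua \cite{PZ}, and the
exponential weights follow Breiten--Pfeiffer \cite{BP} and Gr\"une--Schaller--Schiela \cite{GSS}.
Stabilizable subspaces and the stabilizability of mean-field systems are the subjects of the recent
preprints \cite{P1,P2}. We use no result from them, and we claim no novelty for the subspace $\cV$
of Section \ref{Sec:crit} or for the notion of stabilizability in Theorem \ref{const}(iv).

Section \ref{Sec:pre} solves the finite-horizon problem in a convenient form, and
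Section \ref{Sec:det} derives estimates from detectability.
Sections \ref{Sec:Ric} and \ref{Sec:mean} treat the fluctuation and the mean.
The main theorem is proved in Section \ref{Sec:TP}.
Section \ref{Sec:crit} contains the criteria and examples.

\section{Preliminaries}\label{Sec:pre}

Matrices carry the Frobenius norm. We put $\hA=A+\bar A$, and define $\hB,\hC,\hD,\hQ,\hS,\hR$
in the same way. For a pair $(X,u)$ we write
\[
\mu=\E[X],\qquad w=\E[u],\qquad y=X-\mu,\qquad v=u-w.
\]
Let $I_k=[k\tau,(k+1)\tau)$. The positive constants $K,\lam$ may change from line to line.
They never depend on the time interval considered. Two assumptions are in force throughout.

\medskip\noindent{\bf(A1)}
The matrix coefficients are bounded, measurable, and $\tau$-periodic on $\R$, and
$Q,\bar Q,R,\bar R$ are symmetric. The datum $\fd=(b,\sigma,q,r)$ belongs to the space
$\mathscr D$ of $\tau$-periodic functions with $\|\fd\|^2=\int_0^\tau|\fd|^2dt<\infty$.

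\medskip\noindent{\bf(A2)}
$R,\hR\ge\delta I$ for some $\delta>0$, $\;Q-S^\top R^{-1}S\ge0$, and
$\hQ-\hS^\top\hR^{-1}\hS\ge0$.

\medskip
Take $R^{1/2}(v+R^{-1}Sy)+\hR^{1/2}(w+\hR^{-1}\hS\mu)$ as a new control. The result is a problem
of the same type, in which $(A,B,C,D,Q)$ is replaced by
\[
(A-BR^{-1}S,\ BR^{-1/2},\ C-DR^{-1}S,\ DR^{-1/2},\ Q-S^\top R^{-1}S),
\]
the hatted coefficients are changed likewise, and $(q,r)$ becomes
$(q-\hS^\top\hR^{-1}r,\hR^{-1/2}r)$. This substitution and its inverse have bounded periodic
coefficients, so they preserve all the turnpike estimates considered here. Hence we assume from
now on that
\begin{equation}\label{normal}
R=\hR=I,\qquad S=\hS=0,\qquad Q\ge0,\qquad\hQ\ge0.
\end{equation}
All conditions below refer to the normalized coefficients.

Consider the homogeneous system $[A,C;B,D]$ and its cost,
\begin{equation}\label{hom}
dy=(Ay+Bv)dt+(Cy+Dv)dW,\qquad \cJ_{s,T}(y,v)=\E\int_s^T\big(\la Qy,y\ra+|v|^2\big)dt.
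\end{equation}
We use the following standard facts \cite{SYbook}. The Riccati equation
\begin{gather*}
\dot P_T+P_TA+A^\top P_T+C^\top P_TC+Q-\Theta_T^\top(I+D^\top P_TD)\Theta_T=0,\qquad P_T(T)=0,\\
\Theta_T=-(I+D^\top P_TD)^{-1}(B^\top P_T+D^\top P_TC),
\end{gather*}
has a unique solution $P_T\ge0$ on $(-\infty,T]$. For a square-integrable $\mathscr F_s$-measurable
$\xi$, the minimum of $\cJ_{s,T}$ subject to $y(s)=\xi$ is $\E\la P_T(s)\xi,\xi\ra$, and it is
attained by $v=\Theta_Ty$. Thus $P_T(t)$ is nondecreasing in $T$, and
$P_{T+\tau}(t+\tau)=P_T(t)$. Let $\Phi(t,s)$ and $\Phi_T(t,s)$ be the transition matrices of
\eqref{hom} for $v=0$ and $v=\Theta_Ty$, respectively.

The main object of the paper is
\[
H_T=P_T(I+\Gamma P_T)^{-1},\qquad\text{where }\Gamma=\hD\hD^\top.
\]
It is the price of a noise coefficient $\eta$ when the mean control may offset it:
\begin{equation}\label{Hvar}
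\la H_T\eta,\eta\ra=\min_{w\in\R^m}\big\{|w|^2+\la P_T(\eta+\hD w),\eta+\hD w\ra\big\},
\end{equation}
with minimizer $w=-\hD^\top H_T\eta$. So $H_T\ge0$ is a nondecreasing concave function of $P_T$,
and $\ker H_T=\ker P_T$. Direct computation gives
\begin{equation}\label{Hid}\begin{gathered}
I-\Gamma H_T=(I+\Gamma P_T)^{-1},\qquad I-\hD^\top H_T\hD=(I+\hD^\top P_T\hD)^{-1},\\
H_{T'}-H_T=(I+P_T\Gamma)^{-1}(P_{T'}-P_T)(I+\Gamma P_{T'})^{-1}.
\end{gathered}\end{equation}
Finally, set
\begin{equation}\label{reduced}\begin{gathered}
\cA_T=\hA-\hB\hD^\top H_T\hC,\qquad \cB_T=\hB(I-\hD^\top H_T\hD)^{1/2},\qquad
\cQ_T=\hQ+\hC^\top H_T\hC,\\
f_T=b-\hB r-\hB\hD^\top H_T(\sigma-\hD r),\qquad g_T=q+\hC^\top H_T(\sigma-\hD r).
\end{gathered}\end{equation}
The next lemma rewrites the known solution of the problem \cite{Y,S} in these terms.

\begin{lemma}\label{finite}
The problem on $[a,T]$ with $X(a)=x\in\R^n$ has the unique optimal pair
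$(\mu+y,\,w+\Theta_Ty)$, where
\begin{gather}
\dot\mu=\cA_T\mu-\cB_T\cB_T^\top p+f_T,\quad -\dot p=\cA_T^\top p+\cQ_T\mu+g_T,\quad
\mu(a)=x,\quad p(T)=0,\label{ham}\\
\eta=\hC\mu+\sigma-\hD(r+\hB^\top p),\qquad w=-r-\hB^\top p-\hD^\top H_T\eta,\label{eta}\\
dy=(A+B\Theta_T)y\,dt+\big[(C+D\Theta_T)y+(I-\Gamma H_T)\eta\big]dW,\qquad y(a)=0.\label{fluct}
\end{gather}
For fixed $a,T$, the map $(x,\fd)\mapsto(\mu,p)$ is linear and bounded into $W^{1,2}(a,T)$.
If $\fd=0$, the optimal value is the minimum of $\int_a^T(\la\cQ_T\mu,\mu\ra+|\alpha|^2)dt$
subject to $\dot\mu=\cA_T\mu+\cB_T\alpha$, $\mu(a)=x$.
\end{lemma}

\begin{proof}
For any control, $\dot\mu=\hA\mu+\hB w+b$, and $y$ solves \eqref{hom} with $y(a)=0$ and with the
additional term $z\,dW$, where $z=\hC\mu+\hD w+\sigma$ is deterministic. Since $y$ and $v$ are
centered, It\^o's formula gives
\[
\cJ_{a,T}(y,v)=\int_a^T\la P_Tz,z\ra dt+\E\int_a^T\big|(I+D^\top P_TD)^{1/2}(v-\Theta_Ty)\big|^2dt.
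\]
For given $w$, the feedback $v=\Theta_Ty$ is centered, and so it is the unique best choice.
It remains to minimize
\begin{equation}\label{meancost}
\int_a^T\big(\la\hQ\mu,\mu\ra+|w|^2+\la P_Tz,z\ra+2\la q,\mu\ra+2\la r,w\ra\big)dt.
\end{equation}
This quadratic functional of $w\in L^2$ is uniformly convex. Its minimizer depends linearly and
boundedly on $(x,\fd)$, and is characterized by
\[
w=-r-\hB^\top p-\hD^\top P_Tz,\qquad -\dot p=\hA^\top p+\hQ\mu+\hC^\top P_Tz+q,\qquad p(T)=0.
\]
The first relation gives $z=\eta-\Gamma P_Tz$. Hence $P_Tz=H_T\eta$ and $z=(I-\Gamma H_T)\eta$,
and \eqref{ham}--\eqref{fluct} follow. For the last assertion, substitute
$w=-\hD^\top H_T\hC\mu+(I-\hD^\top H_T\hD)^{1/2}\alpha$ in \eqref{meancost}.
\end{proof}

\section{Detectability and stabilizability}\label{Sec:det}

We use the two notions in the sense of \cite{SYZ}.

\begin{definition}
The system $[A,C\,|\,Q^{1/2}]$ is {\it exactly detectable} if $\E|\Phi(t,0)x|^2\to0$ as
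$t\to\infty$ whenever $Q(t)^{1/2}\Phi(t,0)x=0$ a.s.\ for a.e.\ $t\ge0$.
The system $[A,C;B,D]$ is {\it stabilizable} if some bounded $\tau$-periodic feedback $v=Fy$ makes
the second moments in \eqref{hom} decay exponentially.
\end{definition}

The results of this section apply to every system \eqref{hom} with bounded periodic coefficients
and $Q\ge0$, including deterministic ones.

\begin{lemma}\label{coer}
If $[A,C\,|\,Q^{1/2}]$ is exactly detectable, every solution of \eqref{hom} on $[s,t]$ satisfies
\begin{equation}\label{coer1}
\E|y(t)|^2\le Ke^{-\lam(t-s)}\E|y(s)|^2
+K\,\E\int_s^te^{-\lam(t-\theta)}\big(\la Qy,y\ra+|v|^2\big)d\theta.
\end{equation}
Consequently, every solution on $[s,T]$ satisfies
\begin{equation}\label{coer2}
\sup_{s\le t\le T}\E|y(t)|^2+\E\int_s^T|y|^2dt\le K\big[\E|y(s)|^2+\cJ_{s,T}(y,v)\big].
\end{equation}
\end{lemma}

\begin{proof}
For $\ell\in\tau\mathbb N$ let $O_\ell=\E\int_0^\ell\Phi(t,0)^\top Q(t)\Phi(t,0)dt$.
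The kernels of $O_\ell$ decrease, so they coincide for large $\ell$. By detectability we can fix
$\ell$ such that $\E|\Phi(\ell,0)x|^2\le|x|^2/8$ on $\ker O_\ell$. Splitting $x$ along this kernel
and its orthogonal complement, we get
\[
\E|\Phi(\ell,0)x|^2\le\tfrac14|x|^2+K\la O_\ell x,x\ra,\qquad x\in\R^n.
\]
On $[i\ell,(i+1)\ell]$, the second moment of $y(t)-\Phi(t,i\ell)y(i\ell)$ is at most
$K\E\int_{i\ell}^{(i+1)\ell}|v|^2d\theta$. Periodicity and independence of increments then give
\[
\E|y((i+1)\ell)|^2\le\tfrac12\E|y(i\ell)|^2+K\cJ_{i\ell,(i+1)\ell}(y,v).
\]
Iterate this, and use the usual estimate for linear SDEs on the at most two remaining pieces of
$[s,t]$. This proves \eqref{coer1}, and \eqref{coer2} follows by integration.
\end{proof}

\begin{proposition}\label{bounded}
Let $[A,C\,|\,Q^{1/2}]$ be exactly detectable. Then $[A,C;B,D]$ is stabilizable if and only if
$\sup_T|P_T(0)|<\infty$. In that case there are bounded $\tau$-periodic $P$ and $\Theta$ with
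\[
|P_T(t)-P(t)|+|\Theta_T(t)-\Theta(t)|\le Ke^{-\lam(T-t)},\qquad t\le T.
\]
\end{proposition}

\begin{proof}
The cost of a stabilizing feedback bounds $P_T(0)$. Conversely, let $P_T(0)$ be bounded.
Using $v=0$ up to the next multiple of $\tau$, we see that $|P_T(t)|\le K$ for all $t\le T$.
Put $\phi(t)=\E|\Phi_T(t,s)x|^2$. The cost of this trajectory on $[t,T]$ is at most $K\phi(t)$.
By \eqref{coer2},
\[
\phi(t')\le K\phi(t),\qquad\int_t^T\phi\le K\phi(t),\qquad s\le t\le t'\le T.
\]
Hence $(t'-t)\phi(t')\le K^2\phi(t)$. So $\phi$ halves over each interval of length $2K^2$, and
$\phi(t)\le Ke^{-\lam(t-s)}|x|^2$. Continuing the trajectory optimally from $T$ to $T'\ge T$ gives
\[
0\le\la(P_{T'}-P_T)(s)x,x\ra\le K\phi(T)\le Ke^{-\lam(T-s)}|x|^2.
\]
Thus $P_T$ and $\Theta_T$ converge as stated, and the limits are periodic.
Letting $T\to\infty$ in the bound on $\phi$ shows that $\Theta$ is stabilizing.
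\end{proof}

\section{Long-time behavior of the Riccati equation}\label{Sec:Ric}

Under \eqref{normal}, the hypothesis of \cite{SYZ} reads as follows.

\medskip\noindent{\bf(A3)}
$[A,C;B,D]$ and $[\hA,0;\hB,0]$ are stabilizable, and $[A,C\,|\,Q^{1/2}]$ and
$[\hA,0\,|\,\hQ^{1/2}]$ are exactly detectable.

\medskip\noindent We replace it by three conditions.

\medskip\noindent{\bf(B1)} $[A,C\,|\,Q^{1/2}]$ is exactly detectable.

\medskip\noindent{\bf(B2)} There are a bounded $\tau$-periodic function $H$ and $K,\lam>0$ such
that $|H(t)-H_T(t)|\le Ke^{-\lam(T-t)}$ for a.e.\ $t$ and all $T\ge t$.

\medskip\noindent{\bf(B3)} With $\cA,\cB,\cQ$ defined by \eqref{reduced} with $H$ in place of
$H_T$, the deterministic system $[\cA,0;\cB,0]$ is stabilizable and $[\cA,0\,|\,\cQ^{1/2}]$ is
exactly detectable.

\medskip\noindent Note that (B2) implies $0\le H_T\le H$.

\begin{proposition}\label{A3B}
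Condition {\rm(A3)} implies {\rm(B1)--(B3)}.
\end{proposition}

\begin{proof}
Condition (B1) is part of (A3), and (B2) follows from Proposition \ref{bounded} and \eqref{Hid}.
Since $\cB=\hB(I+\hD^\top P\hD)^{-1/2}$, the pair $(\cA,\cB)$ arises from $(\hA,\hB)$ by a feedback
and a boundedly invertible change of control. So it is stabilizable. If $\cQ\mu=0$, then
$\hQ\mu=0$ and $H\hC\mu=0$, whence $\cA\mu=\hA\mu$. This gives the detectability in (B3).
\end{proof}

For $s\le t\le T$, define the {\it impulse responses}
\[
Y_T(t,s)=\Phi_T(t,s)\big(I-\Gamma(s)H_T(s)\big),\qquad U_T(t,s)=\Theta_T(t)Y_T(t,s).
\]
By \eqref{Hvar},
\begin{equation}\label{impulse}
\la H_T(s)\eta,\eta\ra=\min\big\{|w|^2+\cJ_{s,T}(y,v)\big\},
\end{equation}
where $w\in\R^m$ and $(y,v)$ solves \eqref{hom} with $y(s)=\eta+\hD(s)w$. The minimizer is
\[
(w_T,y_T,v_T)=\big(-\hD(s)^\top H_T(s)\eta,\ Y_T(\cdot,s)\eta,\ U_T(\cdot,s)\eta\big).
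\]
The responses decay and converge even when $\Phi_T$ is unstable and $\Theta_T$ is unbounded in $T$.

\begin{proposition}\label{resp}
Let {\rm(B1)--(B2)} hold. For a.e.\ $s$ and all $s\le t\le T\le T'$,
\begin{align}
\E|Y_T(t,s)|^2+\E\int_t^T|U_T(\theta,s)|^2d\theta&\le Ke^{-\lam(t-s)},\label{decay}\\
\E|(Y_{T'}-Y_T)(t,s)|^2+\E\int_s^T|(U_{T'}-U_T)(\theta,s)|^2d\theta&\le Ke^{-\lam(T-s)}.\label{cauchy}
\end{align}
\end{proposition}

\begin{proof}
Fix $|\eta|=1$. The restriction of $(w_{T'},y_{T'},v_{T'})$ to $[s,T]$ is admissible in
\eqref{impulse}. Expanding the quadratic functional about its minimizer, we obtain
\[
|w_{T'}-w_T|^2+\cJ_{s,T}(y_{T'}-y_T,v_{T'}-v_T)+\cJ_{T,T'}(y_{T'},v_{T'})
=\la(H_{T'}-H_T)(s)\eta,\eta\ra.
\]
The right side is at most $Ke^{-\lam(T-s)}$. Since $(y_{T'}-y_T)(s)=\hD(s)(w_{T'}-w_T)$,
estimate \eqref{cauchy} follows from \eqref{coer2}. The same identity for the horizons $t\le T$
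gives
\begin{equation}\label{tail}
\cJ_{t,T}(y_T,v_T)\le Ke^{-\lam(t-s)},\qquad s\le t\le T.
\end{equation}
This bounds the integral in \eqref{decay}. For the other term, apply \eqref{coer1}, noting that
$|y_T(s)|\le K$. Split the integral there at $(s+t)/2$, and use \eqref{tail} on both parts.
\end{proof}

The fluctuation of an optimal state is built from these responses.

\begin{lemma}\label{super}
Let $y$ and $y'$ solve \eqref{fluct} for $(a,T,\eta)$ and $(a',T',\eta')$, where
$a'\le a<T\le T'$. Put $\eta=0$ on $[a',a)$. For $t\in[a,T]$ and deterministic matrices $M,M'$,
\[
\E|My(t)-M'y'(t)|^2=\int_{a'}^t\E\big|MY_T(t,s)\eta(s)-M'Y_{T'}(t,s)\eta'(s)\big|^2ds.
\]
\end{lemma}

\begin{proof}
Put $y=0$ on $[a',a)$. The column $(y,y')$ solves a linear SDE with the deterministic additive
noise coefficient $\zeta=((I-\Gamma H_T)\eta,(I-\Gamma H_{T'})\eta')$. As it is centered, its
second moment matrix satisfies $\dot\Sigma=\mathcal L(t)\Sigma+\zeta\zeta^\top$, $\Sigma(a')=0$.
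Here $\mathcal L$ is the linear operator governing the second moments when $\zeta=0$.
Variation of constants gives the formula.
\end{proof}

We also record a fact about monotone families of matrices that may diverge.

\begin{lemma}\label{range}
Let $M_T\ge0$ be nondecreasing in $T$, and let $G$ be the limit of $G_T=(I+M_T)^{-1}$ as
$T\to\infty$. Then $\im G=\{x:\sup_T\la M_Tx,x\ra<\infty\}$, and for $x=G\zeta$,
\[
0\le\la G\zeta,\zeta\ra-\la(I+M_T)x,x\ra\le\la(G_T-G)\zeta,\zeta\ra.
\]
\end{lemma}

\begin{proof}
From $0\le G\le G_T$ we get $GG_T^{-1}G\le G$. This is the first inequality, and it gives one
inclusion. The second inequality follows from
$\la G_T^{-1}x,x\ra\ge2\la\zeta,x\ra-\la G_T\zeta,\zeta\ra$.
If $\la M_Tx,x\ra$ is bounded and $G\zeta=0$, then
$\la\zeta,x\ra^2\le\la G_T\zeta,\zeta\ra\la G_T^{-1}x,x\ra\to0$. Hence $x\in(\ker G)^\perp=\im G$.
\end{proof}

\section{The optimality system for the mean}\label{Sec:mean}

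\begin{lemma}\label{weighted}
Let {\rm(B2)--(B3)} hold. There are $K,\lam>0$ such that every solution on $[a,T]$ of
\[
\dot\mu=\cA_T\mu-\cB_T\cB_T^\top p+f,\qquad-\dot p=\cA_T^\top p+\cQ_T\mu+g,
\]
with $f,g\in L^2(a,T)$, satisfies, for $t\in[a,T]$,
\[
|\mu(t)|^2+|p(t)|^2\le K\Big[e^{-\lam(t-a)}|\mu(a)|^2+e^{-\lam(T-t)}|p(T)|^2
+\int_a^Te^{-\lam|t-s|}(|f|^2+|g|^2)ds\Big].
\]
\end{lemma}

\begin{proof}
Set
\begin{gather*}
\mathsf N=\sup_{[a,T]}(|\mu|^2+|p|^2)+\int_a^T(|\mu|^2+|p|^2),\qquad
\mathsf E=\int_a^T\big(\la\cQ_T\mu,\mu\ra+|\cB_T^\top p|^2\big),\\
\mathsf D=|\mu(a)|^2+|p(T)|^2+\int_a^T(|f|^2+|g|^2).
\end{gather*}
Differentiating $\la p,\mu\ra$ gives
\[
\mathsf E=\la p(a),\mu(a)\ra-\la p(T),\mu(T)\ra+\int_a^T\big(\la p,f\ra-\la g,\mu\ra\big)
\le K\sqrt{\mathsf D\mathsf N}.
\]
Regard $(\cA_T-\cA)\mu-\cB_T\cB_T^\top p+f$ as the control of the system $[\cA,0;I,0]$.
By (B2) and \eqref{coer2} with weight $\cQ$,
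\[
|\mu(t)|^2+\int_a^t|\mu|^2\le K(\mathsf D+\mathsf E)+K\int_a^te^{-\lam(T-s)}|\mu|^2ds.
\]
Let $F$ stabilize $[\cA,0;\cB,0]$, and write
\[
-\dot p=(\cA+\cB F)^\top p-F^\top\cB^\top p+(\cA_T-\cA)^\top p+\cQ_T\mu+g.
\]
We have $|\cB^\top p|\le|\cB_T^\top p|$, because $H_T\le H$. Variation of constants yields
\[
|p(t)|^2+\int_t^T|p|^2\le K(\mathsf D+\mathsf E)+K\int_t^Te^{-\lam(T-s)}|p|^2ds.
\]
Since $\int_a^Te^{-\lam(T-s)}ds\le1/\lam$, Gronwall's inequality gives
$\mathsf N\le K(\mathsf D+\mathsf E)$. Therefore $\mathsf N\le K_0\mathsf D$, with $K_0$
independent of $a$ and $T$.

Now fix $t$ and let $\phi(s)=e^{-\eps|t-s|}$. The pair $(\phi\mu,\phi p)$ solves the same system
with forcing terms $\phi f+\dot\phi\mu$ and $\phi g-\dot\phi p$. Apply
$\mathsf N\le K_0\mathsf D$ to it. If $4K_0\eps^2\le1$, the terms containing $\dot\phi$ are
absorbed by the left side. The assertion follows with $\lam=2\eps$.
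\end{proof}

\begin{proposition}\label{mean}
Let {\rm(B2)--(B3)} hold and $a'\le a<T\le T'$. Let $(\mu,p)$ and $(\mu',p')$ solve \eqref{ham}
for $(a,T,x)$ and $(a',T',0)$, with the same $\fd$. Then $|\mu'|^2+|p'|^2\le K\|\fd\|^2$, and on
$[a,T]$,
\[
|\mu(t)-\mu'(t)|^2+|p(t)-p'(t)|^2\le K(|x|^2+\|\fd\|^2)\big[e^{-\lam(t-a)}+e^{-\lam(T-t)}\big].
\]
The constants do not depend on $x$ or $\fd$.
\end{proposition}

\begin{proof}
The first bound follows from Lemma \ref{weighted}, since $|f_{T'}|+|g_{T'}|\le K|\fd|$ and $\fd$ is
periodic. The functions $\cA_T,\cB_T\cB_T^\top,\cQ_T,f_T,g_T$ are affine in $H_T$. Hence
$(\mu-\mu',p-p')$ solves the system of Lemma \ref{weighted} on $[a,T]$, with forcing terms bounded
by $Ke^{-\lam(T-s)}(|\mu'|+|p'|+|\fd|)$. Its boundary values are $x-\mu'(a)$ and $-p'(T)$.
A second application of the lemma completes the proof.
\end{proof}

\section{The turnpike property}\label{Sec:TP}

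A pair $(X^*,u^*)$ of progressively measurable processes on $[0,\infty)$ is called
{\it $\tau$-periodic} if $\E\int_0^\tau(|X^*|^2+|u^*|^2)dt<\infty$ and its law in $L^2_{\rm loc}$
is invariant under the shift by $\tau$.

\begin{definition}\label{ETP}
Problem (MFLQ)$_T$ has the {\it periodic exponential turnpike property} if for every
$\fd\in\mathscr D$ there is a $\tau$-periodic pair $(X^*,u^*)$ with the following property.
For every $x\in\R^n$ there are $K,\lam>0$, which may depend on $x$ and $\fd$, such that
\begin{equation}\label{weak}
\E\int_t^{(t+\tau)\wedge T}\big(|\bar X_T-X^*|^2+|\bar u_T-u^*|^2\big)ds
\le K\big[e^{-\lam t}+e^{-\lam(T-t)}\big],\qquad0\le t\le T<\infty.
\end{equation}
\end{definition}

\begin{theorem}\label{main}
Let {\rm(A1)--(A2)} hold. Problem {\rm(MFLQ)}$_T$ has the periodic exponential turnpike property
if and only if {\rm(B1)--(B3)} hold. In that case the following is true.
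\begin{enumerate}[\rm(i)]
\item The pair $(X^*,u^*)$ can be chosen to solve the SDE in \eqref{state} and to satisfy, for
$0\le t\le T$,
\begin{equation}\label{strong}\begin{aligned}
&\E|\bar X_T(t)-X^*(t)|^2+\E\int_t^{(t+\tau)\wedge T}|\bar u_T-u^*|^2ds\\
&\qquad\le K(|x|^2+\|\fd\|^2)\big[e^{-\lam t}+e^{-\lam(T-t)}\big],
\end{aligned}\end{equation}
with $K,\lam>0$ independent of $T$, $x$, and $\fd$.
\item If moreover $\fd$ is bounded, and $|\Theta_T(t)-\Theta(t)|\le Ke^{-\lam(T-t)}$ for some
bounded $\Theta$, then this pair satisfies \eqref{old} for a.e.\ $t\in[0,T]$.
\end{enumerate}
\end{theorem}

By Propositions \ref{bounded} and \ref{A3B}, part (ii) applies under (A3) to every bounded $\fd$.
This is the estimate of \cite{SYZ}. For the necessity we need a uniform boundedness principle.

\begin{lemma}\label{baire}
Let $\{\mathsf q_i\}$ be continuous quadratic forms on a Banach space, and let $n_i\ge0$.
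Suppose that for each $\sigma$ there are $K,\lam>0$ with $|\mathsf q_i(\sigma)|\le Ke^{-\lam n_i}$
for all $i$. Then $|\mathsf q_i(\sigma)|\le Ke^{-\lam n_i}\|\sigma\|^2$, with $K,\lam$ independent
of $\sigma$ and $i$.
\end{lemma}

\begin{proof}
The closed sets $\{\sigma:|\mathsf q_i(\sigma)|\le ke^{-n_i/k}\text{ for all }i\}$,
$k\in\mathbb N$, cover the space. By Baire's theorem one of them contains a ball, centered at
$\sigma_0$, say. Now use
$2\mathsf q_i(\sigma)=\mathsf q_i(\sigma_0+\sigma)+\mathsf q_i(\sigma_0-\sigma)-2\mathsf q_i(\sigma_0)$
and homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume (B1)--(B3). Let $(X,u)$ and $(X',u')$ be the optimal pairs for $(a,T,x)$ and $(a',T',0)$,
where $a'\le a<T\le T'$. Put $t^+=(t+\tau)\wedge T$ and
\[
\rho(t)=(|x|^2+\|\fd\|^2)\big[e^{-\lam(t-a)}+e^{-\lam(T-t)}\big],
\]
where $\lam$ may decrease from line to line. By Proposition \ref{mean} and \eqref{eta},
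\[
|\mu-\mu'|^2+|p-p'|^2+|\eta-\eta'|^2\le K\rho\quad\text{on }[a,T],
\]
and the integral of $|\eta'|^2$ over any interval of length at most $\tau$ is at most
$K\|\fd\|^2$. Since
\begin{equation}\label{wdiff}
w-w'=-\hB^\top(p-p')-\hD^\top H_T(\eta-\eta')+\hD^\top(H_{T'}-H_T)\eta',
\end{equation}
we get $\int_t^{t^+}|w-w'|^2ds\le K\rho(t)$.

Next apply Lemma \ref{super} with $(M,M')=(I,I)$ and with $(M,M')=(\Theta_T,\Theta_{T'})$.
For $s\ge a$ write $Y_T\eta-Y_{T'}\eta'=Y_T(\eta-\eta')+(Y_T-Y_{T'})\eta'$, and do the same for
$U$. Fubini's theorem and Proposition \ref{resp} give
\begin{align*}
&\E|y(t)-y'(t)|^2+\E\int_t^{t^+}|v-v'|^2ds\\
&\quad\le K\int_{a'}^ae^{-\lam(t-s)}|\eta'|^2ds
+K\int_a^{t^+}\big[e^{-\lam(t-s)}|\eta-\eta'|^2+e^{-\lam(T-s)}|\eta'|^2\big]ds\le K\rho(t).
\end{align*}
Altogether,
\begin{equation}\label{compare}
\E|X(t)-X'(t)|^2+\E\int_t^{t^+}|u-u'|^2ds\le K\rho(t),\qquad a\le t\le T.
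\end{equation}

Consider the optimal pairs on $[-k\tau,k\tau]$ starting from $0$. By \eqref{compare}, on each
compact interval their states converge uniformly in $L^2(\Omega)$, and their controls converge in
$L^2(dt\otimes d\mathbb P)$. The limit $(X^*,u^*)$ solves the SDE in \eqref{state}.
The shift by $\tau$ of the $k$th pair has the law of the optimal pair on
$[-(k+1)\tau,(k-1)\tau]$. By \eqref{compare}, the latter pairs have the same limit.
So $(X^*,u^*)$ is $\tau$-periodic. Taking $a=0$ and $-a'=T'=k\tau\to\infty$ in \eqref{compare}
proves \eqref{strong}, and hence \eqref{weak}.

Under the assumptions of (ii), $\eta'$ is bounded, so \eqref{wdiff} can be estimated pointwise.
Also $\E|y'|^2\le K$, by Lemma \ref{super} and \eqref{decay}, and
\[
v-v'=\Theta_T(y-y')+(\Theta_T-\Theta_{T'})y'.
\]
Thus $\E|u(t)-u'(t)|^2\le K[e^{-\lam(t-a)}+e^{-\lam(T-t)}]$ for a.e.\ $t$.
Passing to the limit proves (ii).
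\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: necessity]
Assume the property in Definition \ref{ETP}. In Steps 1--3 we take $x=0$ and
$\fd=(0,\sigma,0,0)$, so that the cost is nonnegative.

\medskip{\it Step 1: proof of {\rm(B1)}.}
Let $\cN(s)=\bigcap_{T\ge s}\ker P_T(s)$. This is the set of $\xi\in\R^n$ such that
$Q(t)^{1/2}\Phi(t,s)\xi=0$ a.s.\ for a.e.\ $t\ge s$. The orthogonal projection $\Pi(s)$ onto
$\cN(s)$ is measurable and periodic. Let $\sigma$ be a column of $\Pi$. For $u=0$ we have $\mu=0$
and, as in Lemma \ref{super},
\[
\E|My(t)|^2=\int_0^t\E|M\Phi(t,s)\sigma(s)|^2ds.
\]
So $u=0$ has zero cost, and it is optimal for every $T$. By periodicity,
\[
\E\int_{I_k}|y|^2dt=\int_0^\tau\int_s^{(k+1)\tau}\E|\Phi(t,s)\sigma(s)|^2dt\,ds,
\]
and this is bounded in $k$ by \eqref{weak}. Summing over the columns, we find $s\in(0,\tau)$ with
$\int_s^\infty\E|\Phi(t,s)\Pi(s)|^2dt<\infty$.

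Let $\xi\in\cN(0)$. The free trajectory from $\xi$ has zero cost after time $s$, so
$\Phi(s,0)\xi\in\cN(s)$ a.s. By independence of increments,
\[
\phi(t):=\E|\Phi(t,0)\xi|^2\le\E|\Phi(t,s)\Pi(s)|^2\,\phi(s),\qquad t\ge s.
\]
Thus $\phi$ is integrable. Since $|\dot\phi|\le K\phi$, it tends to zero.

\medskip{\it Step 2: isolating the impulse responses.}
Let $\omega_N$ be the optimal pair for $T=N\tau$. Define seminorms on pairs by
\[
\|(X,u)\|_k^2=\E\int_{I_k}\big(\la Qy,y\ra+|v|^2+\la\hQ\mu,\mu\ra+|w|^2\big)dt.
\]
For a $\tau$-periodic pair they do not depend on $k$. Compare each optimal pair with the turnpike
by \eqref{weak}, and then apply Lemma \ref{baire} on $L^2(0,\tau;\R^n)$. We obtain $K,\lam$
independent of $\sigma$ such that, for $\|\sigma\|=1$,
\begin{align}
\|\omega_N-\omega_{N'}\|_k^2&\le Ke^{-\lam\min\{k,N-k\}},&&k<N\le N',\label{q1}\\
\big|\|\omega_N\|_k^2-\|\omega_{N'}\|_{k'}^2\big|&\le Ke^{-\lam\min\{k,N-k,k',N'-k'\}},
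&&k<N,\ k'<N'.\label{q2}
\end{align}

Fix $\sigma$ with $\|\sigma\|=1$. For integers $0\le j<L$, let $\varrho_{L,j}$ be the element
\[
\Big(\mathbf 1_{\{j=0\}}\hD(s)^\top H_{L\tau}(s)\sigma(s),\ \
\mathbf 1_{\{t>s\}}Q(t)^{1/2}Y_{L\tau}(t,s)\sigma(s),\ \
\mathbf 1_{\{t>s\}}U_{L\tau}(t,s)\sigma(s)\Big)
\]
of $L^2(I_0)\times L^2(I_0\times I_j\times\Omega)\times L^2(I_0\times I_j\times\Omega)$, where
$s\in I_0$ and $t\in I_j$. By \eqref{impulse},
\begin{equation}\label{hL}
h_L:=\int_0^\tau\la H_{L\tau}\sigma,\sigma\ra ds=\sum_{j<L}\|\varrho_{L,j}\|^2.
\end{equation}

We now make the datum oscillate. Let $\chi_\nu(t)=\operatorname{sign}\sin(2\pi\nu t/\tau)$,
$\nu\in\mathbb N$, and replace $\sigma$ by $\chi_\nu\sigma$. These data have norm one and tend
weakly to zero. For fixed $N$, Lemma \ref{finite} and the compact embedding of $W^{1,2}$ into $C$
show that $(\mu,p)\to0$ uniformly as $\nu\to\infty$. By \eqref{eta}, both $\eta-\chi_\nu\sigma$ and
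$w+\chi_\nu\hD^\top H_{N\tau}\sigma$ tend to zero uniformly. Apply Lemma \ref{super}, use
$\chi_\nu^2=1$, and shift the impulse times $s\in I_{k-j}$ back to $I_0$. As $\nu\to\infty$,
\begin{gather*}
\|\omega_N\|_k^2\to c_{N,k}:=\sum_{j=0}^k\|\varrho_{N-k+j,j}\|^2,\\
\|\omega_N-\omega_{N'}\|_k^2\to\sum_{j=0}^k\|\varrho_{N-k+j,j}-\varrho_{N'-k+j,j}\|^2.
\end{gather*}
These limits inherit the bounds \eqref{q1} and \eqref{q2}.

\medskip{\it Step 3: proof of {\rm(B2)}.}
Given $j<L\le L'$, take $k=L$, $N=L+k-j$, and $N'=L'+k-j$ in the limit of \eqref{q1}, and keep only
the $j$th term. This shows that $\varrho_{\infty,j}=\lim_L\varrho_{L,j}$ exists, with
\begin{equation}\label{rho}
\|\varrho_{L,j}-\varrho_{\infty,j}\|^2\le Ke^{-\lam(L-j)}.
\end{equation}
By \eqref{q2}, $c_{N,k}\le c_{1,0}+K=h_1+K$, and $h_1\le K$. Hence
$c:=\sum_j\|\varrho_{\infty,j}\|^2\le K$. Let $N'\to\infty$ and then $k'\to\infty$ in the limit of
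\eqref{q2}. This gives the first of the following bounds, and $N\to\infty$ gives the second:
\begin{equation}\label{cNk}
|c_{N,k}-c|\le Ke^{-\lam\min\{k,N-k\}},\qquad\sum_{j>k}\|\varrho_{\infty,j}\|^2\le Ke^{-\lam k}.
\end{equation}
By \eqref{hL}, $\sum_{k<N}c_{N,k}=\sum_{L=1}^Nh_L$. So the Ces\`aro means of $h_L$ tend to $c$.
As $h_L$ is nondecreasing, $h_L\uparrow c$. On the other hand, \eqref{hL}--\eqref{cNk} give
\[
\sqrt{h_L}\ge\Big(\sum_{j\le L/2}\|\varrho_{\infty,j}\|^2\Big)^{1/2}
-\Big(\sum_{j\le L/2}\|\varrho_{L,j}-\varrho_{\infty,j}\|^2\Big)^{1/2}\ge\sqrt c-Ke^{-\lam L/4}.
\]
Thus $h_L\le K$ and $0\le h_{L'}-h_L\le Ke^{-\lam L}$ for $L'\ge L$, uniformly over
$\|\sigma\|=1$. This means that $|H_{L\tau}|\le K$ and $|H_{L'\tau}-H_{L\tau}|\le Ke^{-\lam L}$
a.e.\ on $I_0$. Since $H_T$ is nondecreasing in $T$ and $H_{T+\tau}(t+\tau)=H_T(t)$, (B2) follows.

\medskip{\it Step 4: proof of {\rm(B3)}.}
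Let $\fd=0$. The optimal pair from $0$ is zero. Applying \eqref{weak} at $0$ and at $x$, we get
\begin{equation}\label{zero}
\E\int_{I_k}\big(|\bar X_{N\tau}|^2+|\bar u_{N\tau}|^2\big)dt
\le K\big[e^{-\lam k}+e^{-\lam(N-k)}\big],\qquad k<N,
\end{equation}
with constants depending on $x$.

Suppose that $\dot\mu=\cA\mu$ and $\cQ\mu=0$ a.e.\ on $[0,\infty)$. Then $\hQ\mu=0$ and
$H\hC\mu=0$, so $\dot\mu=\hA\mu$ and $P_T\hC\mu=0$. By \eqref{meancost}, $\mu$ is the optimal mean
from $\mu(0)$ for every $T$. Hence $\mu$ is square integrable by \eqref{zero}, and
$\mu(t)\to0$. This is the required detectability.

By \eqref{zero}, the optimal values from $x$ are bounded in $N$. By Lemma \ref{finite}, the same
bound holds for the value of the deterministic problem with coefficients
$(\cA_{N\tau},\cB_{N\tau},\cQ_{N\tau})$ on any interval $[0,L]\subset[0,N\tau]$. For fixed $L$ these
coefficients converge in $L^\infty(0,L)$ as $N\to\infty$, and so the values converge.
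Thus the values of the problem with coefficients $(\cA,\cB,\cQ)$ are bounded in $L$.
By Proposition \ref{bounded}, $[\cA,0;\cB,0]$ is stabilizable.
\end{proof}

Deterministic initial states have no variance, and this is why stabilizability can be dispensed
with. The next result says exactly how much initial randomness is allowed.

\begin{corollary}\label{random}
Let {\rm(A1)--(A2)} and {\rm(B1)--(B3)} hold. Replace $x$ by a square-integrable
$\mathscr F_0$-measurable $\xi$. Then \eqref{weak} holds for some $K,\lam>0$, with the pair of
Theorem {\rm\ref{main}(i)}, if and only if almost surely
\[
\xi_0:=\xi-\E[\xi]\in\big\{x\in\R^n:\sup\nolimits_T\la P_T(0)x,x\ra<\infty\big\}.
\]
\end{corollary}

\begin{proof}
The proof of Lemma \ref{finite} shows that the optimal pair from $\xi$ is the optimal pair from
$\E[\xi]$ plus $(\Phi_T(\cdot,0)\xi_0,\Theta_T\Phi_T(\cdot,0)\xi_0)$. If \eqref{weak} holds, the
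cost $\E\la P_T(0)\xi_0,\xi_0\ra$ of the second summand is bounded in $T$. Monotone convergence
then gives the condition.

Conversely, let $G_T=(I+P_T)^{-1}$. By \eqref{Hid},
\[
G_T-G_{T'}=\big[G_T(I+P_T\Gamma)\big](H_{T'}-H_T)\big[(I+\Gamma P_{T'})G_{T'}\big],
\]
and the factors in square brackets are uniformly bounded. By (B2) and continuity in $t$,
$|G_T(0)-G_{T'}(0)|\le Ke^{-\lam T}$ for $T'\ge T$. For $x$ in the above subspace,
Lemma \ref{range} gives $\la(P_T-P_t)(0)x,x\ra\le Ke^{-\lam t}|x|^2$, $0\le t\le T$.
The left side bounds the cost of $\Phi_T(\cdot,0)x$ on $[t,T]$. So this trajectory satisfies
\eqref{tail}, and therefore the analogue of \eqref{decay}, with $s=0$ and a factor $|x|^2$.
As $\xi_0$ is independent of $\Phi_T(\cdot,0)$, \eqref{weak} follows.
\end{proof}

\section{Criteria and examples}\label{Sec:crit}

Suppose first that the matrix coefficients are constant, while $\fd$ remains $\tau$-periodic.
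For $\eps\in\R$, let $\cV_\eps$ be the subspace of those $x$ for which \eqref{hom} has a solution
with
\[
y(0)=x,\qquad\E\int_0^\infty e^{-2\eps t}(|y|^2+|v|^2)dt<\infty.
\]
We call $\cV=\cV_0$ the {\it stabilizable subspace}. The {\it unobservable subspace} $\cN$
consists of those $x$ with $Q\Phi(t,0)x=0$ a.s.\ for all $t\ge0$.

\begin{theorem}\label{const}
Let {\rm(A1)--(A2)} hold with constant matrix coefficients, normalized as in \eqref{normal}.
The periodic exponential turnpike property holds if and only if
\begin{enumerate}[\rm(i)]
\item $[A,C\,|\,Q^{1/2}]$ is exactly detectable;
\item $\cV+\im\hD=\R^n$;
\item $\cV_\eps=\cV$ for some $\eps>0$;
\item for every $x$, the equation $\dot\mu=\hA\mu+\hB w$, $\mu(0)=x$, has a solution
$(\mu,w)\in L^2(0,\infty)$ with $\hC\mu+\hD w\in\cV$ a.e.;
\item every solution of $\dot\mu=\hA\mu$ with $\hQ\mu(t)=0$ and $\hC\mu(t)\in\cN$ for all $t\ge0$
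tends to zero.
\end{enumerate}
\end{theorem}

Conditions (ii) and (iii) are automatic when $\cV=\R^n$. Condition (iii) excludes modes on the
boundary of stabilizability. The spaces $\cV_\eps$ increase with $\eps$, and replacing $A$ by
$A+\alpha I$ turns $\cV_\eps$ into $\cV_{\eps-\alpha}$. Hence (iii) fails for at most $n$ values
of $\alpha$.

The proof uses two facts from real algebraic geometry \cite{DM}. First, the supremum or infimum
of a semialgebraic function over a semialgebraic family of sets, when finite, is semialgebraic in
the parameter. Second, a semialgebraic function of $\ell\in[1,\infty)$ either vanishes for large
$\ell$ or is asymptotic to $c\ell^\beta$, with $c\ne0$ and $\beta\in\mathbb Q$.

\begin{proof}
In view of Theorem \ref{main}, we assume (i). We show that (B2) is equivalent to (ii)--(iii), and
that (B3) is then equivalent to (iv)--(v).

Write $P(L)=P_L(0)$ and $\mathsf H[M]=M(I+\Gamma M)^{-1}$. Then $P'=\cR(P)$ and $P(0)=0$, where
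for $M\ge0$,
\[
\la\cR(M)x,x\ra=\min_{v\in\R^m}\big\{2\la Mx,Ax+Bv\ra+\la M(Cx+Dv),Cx+Dv\ra+\la Qx,x\ra+|v|^2\big\}.
\]
The map $\cR$ is rational and concave, and $\cR(0)\ge0$. Let $P^\eps$ be the solution with
$A-\eps I$ in place of $A$, for $\eps\ge0$. It is nondecreasing, so $\cR(P^\eps)\ge2\eps P^\eps$.
The shifted system is also exactly detectable. By weak compactness of the optimal controls and
\eqref{coer2},
\[
\cV_\eps=\{x:\sup\nolimits_L\la P^\eps(L)x,x\ra<\infty\}.
\]
Since $t\mapsto\E|Q^{1/2}\Phi(t,0)x|^2$ is analytic, $\ker P^\eps(L)=\cN\subset\cV$ for all $L>0$.
Let $\pi$ and $\pi_0$ be the orthogonal projections onto $\cV^\perp$ and $\cN^\perp$.

\medskip{\it Step 1: $\mathsf H[P(L)]$ is bounded if and only if {\rm(ii)} holds.}
If (ii) holds, choose $w$ in \eqref{Hvar} with $\eta+\hD w\in\cV$. Conversely, suppose that
$\mathsf H[P(L)]\uparrow H$, and put $z_L=(I-\Gamma\mathsf H[P(L)])\eta$. Then
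$\la P(L_0)z_L,z_L\ra\le\la H\eta,\eta\ra$ for $L\ge L_0$. Letting $L\to\infty$ and then
$L_0\to\infty$, we get
\begin{equation}\label{inV}
(I-\Gamma H)\eta\in\cV,\qquad\eta\in\R^n.
\end{equation}
This implies (ii).

\medskip{\it Step 2: {\rm(B2)} implies {\rm(iii)}.}
Let $x\notin\cV$, $\zeta=\pi x$, and $\eta=\Gamma\zeta$. For $w=-\hD^\top H\eta$, \eqref{inV} gives
$\la\hD^\top\zeta,w\ra=-|\hD^\top\zeta|^2$. Hence
$\la H\eta,\eta\ra\ge|w|^2\ge|\hD^\top\zeta|^2$. Choose $w_0$ with $x-\hD w_0\in\cV$. Test
\eqref{Hvar} with $-\hD^\top\zeta+\theta w_0$, and minimize over $\theta\in\R$. This gives
\[
\la\mathsf H[P(L)]\eta,\eta\ra\le|\hD^\top\zeta|^2
-\frac{|\zeta|^4}{|w_0|^2+\la P(L)\hD w_0,\hD w_0\ra}.
\]
By (B2), the denominator is at least a positive multiple of $e^{\lam L}$, with $\lam$ independent
of $x$. Since $x-\hD w_0\in\cV$, the same holds for $\la P(L)x,x\ra$ when $L$ is large. But
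$x\in\cV_\eps$ implies $\la P(L)x,x\ra\le Ke^{2\eps L}$. So $\cV_\eps=\cV$ for $0<2\eps<\lam$.

\medskip{\it Step 3: {\rm(ii)} and {\rm(iii)} imply {\rm(B2)}.}
Let $H=\lim_L\mathsf H[P(L)]$. We bound $P$ from below by subsolutions. If $Z\ge0$ is of class
$C^1$, then
\begin{equation}\label{comp}
Z'\le\cR(Z)\text{ on }[0,L]\ \text{ and }\ Z(0)\le P(L_0)\quad\Longrightarrow\quad Z(L)\le P(L_0+L).
\end{equation}
This follows from It\^o's formula for $\la Z(L-t)y(t),y(t)\ra$ along the optimal trajectory with
horizon $L_0+L$.

Fix $\ell\ge1$. We claim that $I+P^\eps(L)\ge\ell\pi$ for large $L$. Otherwise there are $x_L$ with
$|\pi x_L|=1$ and $\la(I+P^\eps(L))x_L,x_L\ra<\ell$. By monotonicity, a limit point of $x_L$ lies in
$\cV_\eps\setminus\cV$, contrary to (iii). Multiplying by $\pi_0$ on both sides gives
$\pi_0+P^\eps(L)\ge\ell\pi$. Also $P^\eps(1)$ dominates a positive multiple of $\pi_0$.
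Hence there is $c>0$, independent of $\ell$, such that the conditions
\begin{equation}\label{Mell}
\cR(M)\ge2\eps M,\qquad c(\pi_0+\ell\pi)\le M\le\Lambda\pi_0
\end{equation}
have a solution $(M,\Lambda)$, with $M=P^\eps(L)$ for some $L$. The infimum of the admissible
$\Lambda\ge1$ is semialgebraic in $\ell$. So there is $k\ge1$ such that, for all large $\ell$,
\eqref{Mell} has a solution $M_\ell$ with $\Lambda=\ell^k$.

Choose $c_1\in(0,1)$ with $P(1)\ge c_1\pi_0$. By concavity,
$\cR(\theta M_\ell)\ge2\eps\theta M_\ell$ for $0\le\theta\le1$. Apply \eqref{comp} to
$Z(L)=c_1\ell^{-k}e^{2\eps L}M_\ell$, up to the time at which the scalar factor equals one.
We obtain, for large $\ell$,
\begin{equation}\label{first}
P(K_1\log\ell)\ge M_\ell,
\end{equation}
with $K_1$ independent of $\ell$.

The form $P(L)$ is bounded on $\cV$ and vanishes on $\cN$. So
$P(L)\le\kappa\pi_0+2|P(L)|\pi$ for some $\kappa\ge1$ and all $L$. Define
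\[
\psi(\ell)=\max\big\{\tr\mathsf H[M]:\ \cR(M)\ge0,\ 0\le M\le\kappa\pi_0+\ell\pi\big\},
\]
and let $S_\ell$ be a maximizer. Each $P(L)$ is admissible for large $\ell$. Hence
$\liminf_{\ell\to\infty}\psi(\ell)\ge\tr H$. Put $\gamma=2\eps c/\kappa$ and
\[
Z(L)=(1-e^{-\gamma L})S_\ell+e^{-\gamma L}M_\ell.
\]
Since $S_\ell\le(\kappa/c)M_\ell$, concavity gives
\[
Z'\le\gamma e^{-\gamma L}S_\ell\le2\eps e^{-\gamma L}M_\ell\le\cR(Z).
\]
By \eqref{comp} and \eqref{first}, $P(K_1\log\ell+L)\ge(1-e^{-\gamma L})S_\ell$. As $\mathsf H$ is
nondecreasing and concave,
\begin{equation}\label{second}
\tr H\ge\tr\mathsf H[P(K_1\log\ell+L)]\ge(1-e^{-\gamma L})\psi(\ell),\qquad L\ge0.
\end{equation}
In particular $\psi(\ell)\le\tr H$ for large $\ell$. The semialgebraic function $\tr H-\psi$
therefore tends to zero, and so it is $O(\ell^{-\beta})$ for some $\beta>0$. Taking $\ell=e^L$ in
\eqref{second} yields
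\[
0\le\tr\big(H-\mathsf H[P((K_1+1)L)]\big)\le K(e^{-\beta L}+e^{-\gamma L})
\]
for large $L$. The matrix under the trace is positive semidefinite, so (B2) holds.

\medskip{\it Step 4: condition {\rm(B3)}.}
By \eqref{Hid} and Lemma \ref{range}, $\im(I-\hD^\top H\hD)=\{w:\hD w\in\cV\}$. Together with
\eqref{inV}, this shows that the vectors
\[
w=-\hD^\top H\hC\mu+(I-\hD^\top H\hD)^{1/2}\alpha,\qquad\alpha\in\R^m,
\]
are exactly those with $\hC\mu+\hD w\in\cV$. Thus (iv) says that $\dot\mu=\cA\mu+\cB\alpha$ has a
square-integrable solution $(\mu,\alpha)$ from every $x$. This is the stabilizability of
$(\cA,\cB)$. Finally, $\ker H=\cN$. So $\cQ\mu=0$ means that $\hQ\mu=0$ and $\hC\mu\in\cN$, and
then $\cA\mu=\hA\mu$. Hence (v) is the detectability in (B3).
\end{proof}

We return to periodic matrix coefficients. The next result adds to a stabilizable system an
unstable block that only the mean of the control can influence.

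\begin{proposition}\label{block}
Let {\rm(B1)} hold. Suppose that, in $\R^n=\R^{n_1}\times\R^{n_2}$,
\[
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\quad
C=\begin{pmatrix}C_{11}&C_{12}\\0&C_{22}\end{pmatrix},\quad
B=\begin{pmatrix}B_1\\0\end{pmatrix},\quad
D=\begin{pmatrix}D_1\\0\end{pmatrix},\quad
\hD=\begin{pmatrix}\hD_1\\\hD_2\end{pmatrix}.
\]
Assume that $[A_{11},C_{11};B_1,D_1]$ is stabilizable, and that for some $c,\gamma>0$,
\[
\hD_2\hD_2^\top\ge cI,\qquad\E|\Phi_{22}(t,s)x|^2\ge ce^{\gamma(t-s)}|x|^2
\quad(s\le t,\ x\in\R^{n_2}),
\]
where $\Phi_{22}$ is the lower right block of $\Phi$. Then {\rm(B2)} holds. Hence the periodic
exponential turnpike property is equivalent to {\rm(B3)}.
\end{proposition}

\begin{proof}
The subspace $\R^{n_1}\times\{0\}$ is invariant under \eqref{hom}. The system restricted to it is
exactly detectable and has a stabilizing feedback $F$. By Proposition \ref{bounded}, its Riccati
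solution $P_T^1$ converges exponentially to some $P^1$. Define a bounded periodic $H$ by
\[
\la H\eta,\eta\ra=\min\big\{|w|^2+\la P^1z_1,z_1\ra:\ \eta+\hD w=(z_1,0)\big\}.
\]
Then $H_T\le H$, by \eqref{Hvar}.

For the lower bound, let $|\eta|=1$, and let $(w,y,v)$ be the minimizer in \eqref{impulse}.
By \eqref{coer2}, $\E|y(T)|^2\le K$. The growth assumption then gives
$\E|y_2(t)|^2\le Ke^{-\gamma(T-t)}$. With $t_1=(s+T)/2$ and $\delta=e^{-\gamma(T-s)/4}$,
\[
|y_2(s)|^2+\E\int_s^{t_1}|y_2|^2dt\le K\delta^2.
\]
Choose $\tilde w$ with $|\tilde w-w|\le K\delta$ and $\eta+\hD(s)\tilde w=(\tilde z_1,0)$.
Let $\tilde y=(\tilde y_1,0)$ solve \eqref{hom} from this point, with
$\tilde v=v+F(\tilde y_1-y_1)$. The difference $\tilde y_1-y_1$ solves the stable closed-loop
equation with forcing $-A_{12}y_2\,dt-C_{12}y_2\,dW$. Estimate \eqref{coer2} for this equation,
with weight zero, gives $\E\int_s^{t_1}|\tilde y_1-y_1|^2dt\le K\delta^2$. Therefore
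\begin{align*}
\la H_T(s)\eta,\eta\ra+K\delta&\ge|\tilde w|^2+\cJ_{s,t_1}(\tilde y,\tilde v)\\
&\ge|\tilde w|^2+\la P^1_{t_1}(s)\tilde z_1,\tilde z_1\ra
\ge\la H(s)\eta,\eta\ra-Ke^{-\lam(t_1-s)}.
\end{align*}
This proves (B2).
\end{proof}

\begin{example}[An open set of nonstabilizable systems]\label{ex1}
Let $n=m=1$, and let $Q,\hQ,|D|,|\hD|$ be bounded away from zero. Then (B1) holds. Put
\[
\kappa=2A+C^2-\frac{(B+CD)^2}{D^2}.
\]
The Riccati equation reads
\[
-\dot P_T=\kappa P_T+Q+\frac{(B+CD)^2P_T}{D^2(1+D^2P_T)},
\]
and its last term is nonnegative and uniformly bounded. So $P_T(t)$ lies between two positive
multiples of $\int_t^T\exp(\int_t^s\kappa)\,ds$. Moreover,
\[
\frac1{\hD^2}-H_T=\frac1{\hD^2(1+\hD^2P_T)},\qquad
\Theta_T+\frac{B+CD}{D^2}=\frac{B+CD}{D^2(1+D^2P_T)}.
\]
Suppose that
\[
\int_0^\tau\kappa\,dt>0,\qquad\int_0^\tau\Big(\hA-\frac{\hB\hC}{\hD}\Big)dt<0.
\]
Then $P_T$ grows exponentially, so $[A,C;B,D]$ is not stabilizable. However, (B2) holds with
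$H=\hD^{-2}$. Also $\cA=\hA-\hB\hC/\hD$ is exponentially stable, which gives (B3).
By Theorem \ref{main}(ii), \eqref{old} holds for all $x$ and all bounded $\fd$. These hypotheses
persist under small periodic $L^\infty$ perturbations of the matrix coefficients.

If instead $\int_0^\tau\kappa\,dt=0$, then $\hD(t)^{-2}-H_T(t)$ is of exact order $(1+T-t)^{-1}$.
So (B2) fails, and with it the property in Definition \ref{ETP}.
\end{example}

\begin{example}[The control cannot always be estimated pointwise]\label{ex2}
Let $n=m=\tau=2$, and let $\beta$ be the periodic function equal to $0$ on $[0,1)$ and to $1$ on
$[1,2)$. Take
\[
A=\diag(0,1),\quad B=\diag(\beta,0),\quad C=\begin{pmatrix}0&0\\\beta&0\end{pmatrix},\quad
D=\hB=\hC=0,\quad Q=\hQ=\hD=-\hA=I,
\]
with $\sigma=(1,0)^\top$ and $b=q=r=0$. Then $P_T=\diag(p_1,p_2)$, where
\[
p_2(t)=\tfrac12(e^{2(T-t)}-1),\qquad-\dot p_1=1+\beta(p_2-p_1^2).
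\]
Let $T-t\ge5$, let $k$ be the least integer with $2k-1\ge t$, and put $\rho=p_2(2k)^{1/2}$.
Comparison on $[2k-1,2k]$ gives $p_1(2k-1)\ge\rho\tanh\rho$. At earlier times, $-\dot p_1>0$
whenever $p_1\le\rho$. Hence $p_1(t)\ge\rho\tanh\rho\ge ce^{T-t}$ for some $c>0$.
Thus (B1)--(B3) hold, with $H=I$ and $\cA=-I$.

Let $v_T=\bar u_T-\E[\bar u_T]=(-\beta p_1y_1,0)^\top$ and $t_j=2j+1$. Here $\eta=\sigma$.
On $[t_j-1,t_j]$ we have $dy_1=(1+p_1)^{-1}dW$ and $p_1\le p_1(t_j)+1$. For $T=4j$ and large $j$
it follows that
\[
\lim_{t\downarrow t_j}\E|v_T(t)|^2\ge\Big(\frac{p_1(t_j)}{2+p_1(t_j)}\Big)^2\ge\frac12.
\]
On the other hand, for fixed $j$, Lemma \ref{super} gives
\[
\E\int_0^{t_j+1}|v_T|^2dt\le\int_0^{t_j+1}\frac{p_1}{(1+p_1)^2}\,ds\to0\qquad\text{as }T\to\infty.
\]
Suppose that \eqref{old} held a.e.\ for some $u^*$ independent of $T$. Then
$\E|v_{4j}(t)-v_T(t)|^2\le Ke^{-\lam j}$ for a.e.\ $t\in(t_j,t_j+1)$, for each $T\ge4j$.
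Letting $T\to\infty$ gives $\E|v_{4j}(t)|^2\le Ke^{-\lam j}$ a.e.\ on this interval.
This is a contradiction for large $j$. So \eqref{strong} holds in this example, while \eqref{old}
does not.
\end{example}

\end{document}
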